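# Identification over Additive Noise Channels with Feedback When the Noise Distribution Is Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** With noiseless feedback, a channel with non-discrete additive white noise and positive transmission capacity admits arbitrarily large deterministic identification codes of a fixed blocklength. The known codes are built from the exact noise distribution. We ask what remains when this distribution is only known to lie in a given family. The answer depends on the input alphabet.

For every infinite bounded alphabet and every family with positive compound transmission feedback capacity, a single deterministic code carries infinitely many identities. The best exponent of the error of the second kind, subject to a vanishing error of the first kind, equals that capacity. This holds even for families from which unbounded common randomness cannot be extracted.

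For an alphabet of $q$ letters a new scale appears. For a class of families that includes the set of all continuous distributions obeying a given second-moment bound, and for fixed error thresholds, the largest code size $N$ at blocklength $n$ satisfies
$$\log\log N=\log n!+\log\log q+O(\log n),$$
uniformly over alphabets whose diameter is bounded below. Finally, for infinite bounded alphabets and unknown stationary noise with a second-moment bound, the smallest error probability of an infinite code is of order $1/n$.

**Index Terms:** Identification theory, feedback, compound channels, common randomness, Ramsey theory

## I. Introduction

In many control and monitoring tasks, a receiver only has to find out whether one particular message was sent. Ahlswede and Dueck [1] called this problem identification, and its messages are called identities. Over a discrete memoryless channel (DMC), randomized encoding makes the number of identities doubly exponential in the blocklength.

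If the DMC is noisy and its outputs are fed back to the sender, deterministic encoders reach the same scale [2]. The terminals turn the noise into a common random number, and the sender transmits a short "color" computed from this number and its identity. The same scheme underlies the recent second-order results in [3].

Continuous alphabets lead to other scales. Without feedback, deterministic codes for Gaussian channels have size $n^{(1/2+o(1))n}$ [4], [5]. With feedback, there is no scale at all. Wiese, Labidi, Deppe and Boche [6] proved that for non-discrete additive white noise with positive transmission feedback capacity, a blocklength depending on the error thresholds suffices for any number of identities. This was extended to Gaussian multiple access channels in [7].

The construction in [6] cuts the real line at the quantiles of the continuous part of the noise, and the number of quantiles grows with the number of identities. Larger codes therefore use more precise knowledge of the noise. Is infinite capacity a consequence of this knowledge? Identification under channel uncertainty has been studied without feedback [8], [9], and with feedback for finite alphabets [10], but in those settings the capacity is finite even for a known channel. To our knowledge, the question has not been considered.

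We require one deterministic code to work for every distribution in a family $\mathcal P$, and we prove three results.

1. If the input alphabet is infinite and bounded, infinite codes exist whenever the compound transmission feedback capacity of $\mathcal P$ is positive. That capacity is exactly their optimal error exponent of the second kind. The family may, for example, consist of all distributions with second moment at most $\sigma^2$, including the discrete ones.
2. If the alphabet has $q$ letters, then an arbitrarily small uncertainty in the cumulative distribution function (cdf) makes the number of identities finite. For a class of families of continuous distributions, which includes small neighborhoods of the Gaussian distribution, $\log N$ equals $n!\log q$ up to a factor polynomial in $n$.
3. For infinite bounded alphabets, infinite codes persist for unknown stationary noise with a second-moment bound. Their optimal error probability is of order $1/n$.

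The first result needs a mechanism other than common randomness. We show that for families such as those just mentioned, $n$ channel uses cannot produce a uniform random experiment with more than $n!\,n^{O(1)}$ outcomes. Our codes instead assign to each identity its own fine scale of the real line. The sender perturbs its input at that scale, reads the output at that scale through the feedback link, and transmits the reading. The readings of the other identities are almost unaffected by the perturbation. Since the noise distribution does not change with time, it cannot cancel a perturbation that does.

Section II contains the model, the results and a comparison with earlier work. Section III contains the proofs, and Section IV concludes.

## II. System Model and Main Results

### A. Notation

Logarithms are to base 2. For $x\in\mathbb R$, we write $\{x\}$ for the fractional part, $\|x\|$ for the distance to the nearest integer, and $e(x)=\exp(2\pi\sqrt{-1}\,x)$. The Euclidean norm is $|\cdot|$. A distribution is *continuous* if it has no atoms. All encoding functions and decoding sets are Borel.

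### B. System Model

#### 1) Channels with unknown additive noise

The output at time $t$ is $Y_t=X_t+Z_t$. The inputs belong to a bounded set $\mathcal X\subset\mathbb R$ with at least two elements, called the *alphabet*. A peak power constraint corresponds to $\mathcal X=[-\Gamma,\Gamma]$, and a finite $\mathcal X$ models a fixed constellation. Except in Theorem 6, the $Z_t$ are i.i.d. with a distribution $P$ from a nonempty family $\mathcal P$. The terminals know $\mathcal P$ but not $P$.

**Definition 1.**

1. $\mathcal P$ is *localized* if there are $B,p>0$ with $P([-B,B])\ge p$ for all $P\in\mathcal P$.
2. $\mathcal P$ is *rich* if there are disjoint nonempty open intervals $I_1,\dots,I_K$ and positive numbers $p_1,\dots,p_K$ with sum 1 such that $\mathcal P$ contains every absolutely continuous $P$ with $P(I_k)=p_k$ for all $k$.

Every one-element family is localized. The following two families are both localized and rich.

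- All continuous distributions with second moment at most $\sigma^2>0$. Take $K=1$ and $I_1=(-\sigma,\sigma)$.
- All continuous distributions whose cdf is uniformly within $\varepsilon\in(0,\frac12)$ of a given Gaussian cdf. Take $K=\lceil1/\varepsilon\rceil$ intervals, each of Gaussian measure $1/K$.

#### 2) Identification feedback codes

A *feedback encoding function* of length $n$ is a tuple $f=(f^1,\dots,f^n)$ with $f^t:\mathbb R^{t-1}\to\mathcal X$. It produces the inputs $X_t=f^t(Y_1,\dots,Y_{t-1})$. We denote the resulting output distribution by $W_P^n(\cdot|f)$.

**Definition 2.** An $(n,N,\lambda_1,\lambda_2)$ *identification feedback code* for $(\mathcal P,\mathcal X)$ consists of $N$ feedback encoding functions $f_i$ and sets $\mathcal D_i\subset\mathbb R^n$ such that
$$W_P^n(\mathcal D_i^c|f_i)\le\lambda_1,\qquad W_P^n(\mathcal D_j|f_i)\le\lambda_2$$
for all $i\ne j$ and all $P\in\mathcal P$. We allow $N=\infty$, in which case the identities are the positive integers.

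**Definition 3.** An $(n,M,\eta)$ *transmission feedback code* for $(\mathcal P,\mathcal X)$ consists of $M$ feedback encoding functions $f_a$ and a partition of $\mathbb R^n$ into sets $\mathcal D_a$ such that $W_P^n(\mathcal D_a^c|f_a)\le\eta$ for all $a$ and all $P\in\mathcal P$.

The *compound transmission feedback capacity* $C(\mathcal P,\mathcal X)\in[0,\infty]$ is the supremum of all $R$ such that, for every $\eta>0$ and all sufficiently large $n$, such a code exists with $\log M\ge nR$.

For compound feedback capacities of channels with finite alphabets, see [11]. Every $(n,M,\eta)$ transmission feedback code is an $(n,M,\eta,\eta)$ identification feedback code.

### C. Main Results

We begin with infinite alphabets.

**Theorem 4.** *Let $\mathcal X$ be infinite and bounded, and let $\mathcal P$ be any family.*

1. *If $0<E<C(\mathcal P,\mathcal X)$, there is a $\beta>0$ such that $(n,\infty,2^{-\beta n},2^{-En})$ identification feedback codes exist for all sufficiently large $n$.*
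2. *If $E>0$ and $(n,\infty,\lambda_n,2^{-En})$ identification feedback codes with $\lambda_n\to0$ exist for all sufficiently large $n$, then $E\le C(\mathcal P,\mathcal X)$.*
3. *If $\mathcal P$ is localized, then $C(\mathcal P,\mathcal X)>0$.*

*All three statements remain true if, in Definitions 2 and 3, the alphabet is replaced by the average power constraint $\sum_t X_t^2\le n\Gamma$ with $\Gamma>0$, imposed for all output sequences.*

For a finite alphabet, let $N^*(n,\lambda)$ be the supremum of all $N$ for which an $(n,N,\lambda,\lambda)$ identification feedback code for $(\mathcal P,\mathcal X)$ exists.

**Theorem 5.** *Let $\mathcal P$ be a localized and rich family of continuous distributions, let $0<\lambda<\frac12$, and let $\Delta>0$. There are constants $c,n_0$, depending only on $\mathcal P,\lambda,\Delta$, such that*
$$n^{-c}\,n!\,\log q\ \le\ \log N^*(n,\lambda)\ \le\ n^{c}\,n!\,\log q$$
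*for all $n\ge n_0$, all $q\ge2$, and every alphabet of $q$ letters with diameter at least $\Delta$.*

Apart from the diameter, the positions of the letters do not enter these bounds. At a fixed blocklength $n\ge n_0$, the number of identities lies between two positive powers of $q$.

For the third result, let $\mathcal S_\sigma$ be the family of all strictly stationary real processes $(Z_t)$ with $\mathbb EZ_1^2\le\sigma^2$. No ergodicity or mixing is assumed. A code for $(\mathcal S_\sigma,\mathcal X)$ must satisfy the bounds of Definition 2 for each of these noise processes.

**Theorem 6.** *Let $\mathcal X$ be infinite and bounded, and let $\sigma>0$. There is a constant $c$ such that $(n,\infty,c/n,c/n)$ identification feedback codes for $(\mathcal S_\sigma,\mathcal X)$ exist for all sufficiently large $n$. Conversely, every $(n,\infty,\lambda_1,\lambda_2)$ code for $(\mathcal S_\sigma,\mathcal X)$ satisfies $\max(\lambda_1,\lambda_2)\ge1/n$.*

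Following [6], a *rate function* is a continuous, strictly increasing, unbounded $\varphi:\mathbb R^+\to\mathbb R^+$. The *identification feedback capacity with respect to $\varphi$* is the supremum of all $R$ such that $(n,\lceil\varphi(nR)\rceil,\lambda,\lambda)$ codes exist for every $\lambda\in(0,\frac12)$ and all sufficiently large $n$.

**Corollary 7.** *Let $\mathcal P$ be a localized and rich family of continuous distributions, and let $\mathcal X$ be a bounded alphabet with at least two letters. If $\mathcal X$ is infinite, the capacity is infinite with respect to every rate function. If $\mathcal X$ is finite, the capacity with respect to $\varphi(x)=2^{(1+x)^x}$ equals $1$.*

### D. Comparison and Discussion

#### 1) Known noise

For $\mathcal P=\{P\}$, Theorem 4 contains the main theorem of [6] and removes both of its hypotheses on the channel. The noise may be discrete, and positive transmission capacity is automatic.

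For known non-discrete noise, the scheme of [6] works with two input letters. In the Gaussian example following Definition 1, binary signaling thus gives arbitrarily large codes for $\varepsilon=0$, but only the scale $2^{n!}$ for every $\varepsilon\in(0,\frac12)$. Infinite capacity is restored by any infinite alphabet.

#### 2) Common randomness and message transmission

For a rich family, neither of these resources accounts for Theorem 4.

First, fix an encoding function and a finite-valued function of the outputs. By Lemma 11 below, some $P\in\mathcal P$ concentrates this function, with probability arbitrarily close to 1, on at most $(n+1)^{K-1}n!$ values. So the arbitrarily large uniform experiments used in [6] are not available.

Second, a rich family contains a distribution with bounded support and a density bounded by some $D$. Under it, all outputs lie in an interval of some length $V$ and have joint density at most $D^n$. Hence every transmission feedback code satisfies $M(1-\eta)\le(DV)^n$.

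The restriction to deterministic encoders is essential to the question. A sender that could draw $X$ uniformly from $[0,\Gamma]$ would make $Y \bmod \Gamma$ uniform for any noise.

#### 3) Origin of the methods

Comparing colors and concatenating with common randomness are due to Ahlswede and Dueck [2]. Lemma 9 is the classical interpolation property of lacunary sequences; see [12]. Ramsey's theorem was used to reduce algorithms to order-invariant ones in [13], [14]. Extracting randomness from the arrangement of an i.i.d. sample goes back to von Neumann and Elias [15].

The sphere in Lemma 14 is Behrend's device [16], used here much as in matching vector codes [17]. Its iteration resembles the color reduction of Cole and Vishkin [18]. Lemma 15 uses generalized Rudin–Shapiro sequences [19], [20].

## III. Proofs of the Main Results

We first outline the strategy. Each identity $j$ receives a frequency $\omega_j$, and it colors an output $y$ by quantizing $\{\omega_jy\}$. Suppose that an input shift $\delta_i$ satisfies $\omega_i\delta_i\approx\frac12$ and $\omega_j\delta_i\approx0$ modulo 1. Then the colors of $i$ and $j$ cannot agree both at $z$ and at $z+\delta_i$, whatever the noise value $z$ is. A random shift would therefore separate the two identities. For i.i.d. or stationary noise, a fixed pattern of shifts can replace the random one.

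### A. Two Preliminary Lemmas

**Lemma 8.** *Let $\mathcal P$ be localized with constants $B,p$, and let $\mathcal X$ contain two letters at distance at least $\Delta>0$. For all $M$ and $\eta>0$ there is an $(\ell,M,\eta)$ transmission feedback code whose length $\ell$ depends only on $M,\eta,B,p,\Delta$. Moreover, $C(\mathcal P,\mathcal X)>0$.*

*Proof.* Partition $[-B,B]$ into $J=\lfloor2B/\Delta\rfloor+1$ intervals of length less than $\Delta$. By the Cauchy–Schwarz inequality,
$$\Pr[|Z_1-Z_2|<\Delta]\ge p^2/J.$$
Let $x<x'$ be the two letters. Send a bit as $(x',x)$ or $(x,x')$, and decode it by testing whether $Y_1>Y_2$. Since $Z_1-Z_2$ is symmetric, the error probability is at most
$$\tfrac12\Pr[|Z_1-Z_2|\ge\Delta]\le\tfrac12-\frac{p^2}{2J}.$$
Repetition and majority voting make it arbitrarily small, uniformly in $P$. Sending $\lceil\log M\rceil$ bits in this way proves the first claim.

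For the second claim, reduce the bit error probability to $1/10$. Use outer binary codes of relative distance $1/4$ and positive rate, which exist by the Gilbert–Varshamov bound. Bit errors are independent, so the probability that at least $1/8$ of the bits are wrong tends to zero uniformly in $P$. ∎

**Lemma 9.** *Let $0<\varepsilon\le\frac12$. Let $\delta_1,\delta_2,\dots$ be a finite or infinite sequence of nonzero reals with $|\delta_{l+1}|\le\varepsilon|\delta_l|$. Let $\theta_1,\theta_2,\dots$ be reals, only finitely many of them nonzero. Then some $\omega\in\mathbb R$ satisfies $\|\omega\delta_l-\theta_l\|\le\varepsilon$ for all $l$.*

*Proof.* Choose an index $l_0$ with $\theta_l=0$ for $l>l_0$, and put $c_l=0$ for $l>l_0$. For $l=l_0,l_0-1,\dots,1$, choose $c_l$ with $|c_l|\le1/(2|\delta_l|)$ and
$$\delta_l\sum_{k\ge l}c_k\equiv\theta_l\pmod1.$$
The congruence also holds for $l>l_0$. For $\omega=\sum_kc_k$ and every $l$, we get
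$$\|\omega\delta_l-\theta_l\|\le\sum_{k<l}\frac{|\delta_l|}{2|\delta_k|}\le\frac{\varepsilon}{2(1-\varepsilon)}\le\varepsilon.\qquad∎$$

### B. Proof of Theorem 4

Part 3 is contained in Lemma 8. We prove part 1 and then part 2.

#### 1) The coloring functions

The next lemma makes the colors of any two identities nearly independent and uniform for every fixed noise value. The randomness comes from a finite set $\mathcal W$, although there are infinitely many identities.

**Lemma 10.** *Let $\mathcal X$ be infinite and bounded, and let $M\ge2$. There are a set $\mathcal W$ whose size is a power of two, pairs $\xi_{i,w}\in\mathcal X^2$, and Borel functions $k_i:\mathbb R^2\to\{0,\dots,M-1\}$, for $i\ge1$ and $w\in\mathcal W$, such that*
$$\frac1{|\mathcal W|}\,\bigl|\{w:\ k_i(z+\xi_{i,w})=a,\ \ k_j(z+\xi_{i,w})=b\}\bigr|\le\frac4{3M^2}\tag{1}$$
*for all $i\ne j$, all $z\in\mathbb R^2$ and all colors $a,b$.*

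*Proof.* Let $Q\ge16M$ be a power of two. Let $x_*\in\mathbb R$ be an accumulation point of $\mathcal X$. Choose a sequence of letters different from $x_*$ whose distances from $x_*$ shrink by a factor of at least $4Q$ at each step. Label them $x_{i,v}$ in lexicographic order, where $i\ge0$ and $v\in\{0,\dots,Q-1\}$.

For each $j\ge0$, Lemma 9 gives an $\omega_j$ such that, for all $i$ and $v$,
$$\Bigl\|\omega_j(x_{i,v}-x_*)-\frac vQ\,\mathbf 1[i=j]\Bigr\|\le\frac1{4Q}.$$
Put $\mathcal W=\{0,\dots,Q-1\}^2$. For $i\ge1$, define
$$\xi_{i,(u,v)}=(x_{0,u},x_{i,v}),\qquad\theta_i(y)=\omega_0y_1+\omega_iy_2,\qquad k_i(y)=\lfloor M\{\theta_i(y)\}\rfloor.$$

Fix $z$ and distinct $i,j\ge1$. Let $\alpha_i,\alpha_j$ be the values of $\theta_i,\theta_j$ at $(z_1+x_*,z_2+x_*)$. At $y=z+\xi_{i,(u,v)}$ we have
$$\Bigl\|\theta_j(y)-\alpha_j-\frac uQ\Bigr\|\le\frac1{2Q},\qquad\Bigl\|\theta_i(y)-\alpha_i-\frac{u+v}Q\Bigr\|\le\frac1{2Q}.$$
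The condition $k_j(y)=b$ therefore confines $u/Q$ to an arc of $\mathbb R/\mathbb Z$ of length $1/M+1/Q$. This leaves at most $Q/M+2$ values of $u$. Likewise, $k_i(y)=a$ leaves at most $Q/M+2$ values of $u+v$ modulo $Q$. So the left side of (1) is at most
$$\Bigl(\frac1M+\frac2Q\Bigr)^2\le\frac{81}{64M^2}<\frac4{3M^2}.\qquad∎$$

#### 2) Code construction

Choose $R<C(\mathcal P,\mathcal X)$ and $\eta\in(0,\frac12)$ with $(1-2\eta)R>E$. For sufficiently large $\ell$ there is an $(\ell,M,\eta)$ transmission feedback code with
$$(1-2\eta)\log M-2>(\ell+2)E.\tag{2}$$
Fix this code and apply Lemma 10 with its size $M$.

Let $m$ be the largest multiple of $|\mathcal W|$ with $m(\ell+2)\le n$. Fix a sequence $w_1,\dots,w_m$ containing each element of $\mathcal W$ equally often. The block consists of $m$ frames of length $\ell+2$, followed by padding with a fixed letter.

In frame $t$, identity $i$ sends $\xi_{i,w_t}$ and obtains the two outputs $y\in\mathbb R^2$ by feedback. It then sends the color $k_i(y)$ with the transmission code. Receiver $j$ calls the frame a *match* if the decoded color equals $k_j(y)$. It accepts if at least $(1-2\eta)m$ frames are matches.

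#### 3) Error analysis

Fix $P\in\mathcal P$, a sent identity $i$ and a receiver $j$. Let $U_t\in\mathbb R^{\ell+2}$ be the noise in frame $t$. The indicator of a match has the form $H_t=h(w_t,U_t)$, where $h$ depends only on $i$ and $j$. In particular, the $H_t$ are independent.

Let $i=j$. The sent color is independent of the last $\ell$ noise values of its frame, so $\mathbb EH_t\ge1-\eta$. By Hoeffding's inequality, the error probability of the first kind is at most $\exp(-2\eta^2m)$.

Let $i\ne j$, and fix a frame noise $z=(z',z'')\in\mathbb R^2\times\mathbb R^\ell$. Given $z''$, the decoded color is a function $g(a)$ of the sent color $a$. Summing (1) over the $M$ pairs $(a,g(a))$ gives
$$\frac1{|\mathcal W|}\sum_{w}h(w,z)\le\frac4{3M}.$$
This bound holds whether or not the color is decoded correctly. The $U_t$ are identically distributed and each $w$ occurs equally often, so $\sum_t\mathbb EH_t\le4m/(3M)$. Hence
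$$\mathbb E\,M^{\sum_tH_t}=\prod_t\bigl(1+(M-1)\mathbb EH_t\bigr)\le\exp(4m/3)\le4^m.$$
By Markov's inequality, the error probability of the second kind is at most $4^mM^{-(1-2\eta)m}$. Since $m/n\to1/(\ell+2)$, part 1 follows from (2).

#### 4) Converse

Let $0<R<E$, and keep the first $M=\lceil2^{nR}\rceil$ identities. Decode to $i$ if $i$ is the only one of them whose decoding set contains the output, and decode to 1 if there is no such $i$. For every message and every $P$, the error probability is at most $\lambda_n+M2^{-En}\to0$. Thus $R\le C(\mathcal P,\mathcal X)$, which proves part 2.

Under an average power constraint, apply Lemmas 8 and 10 to $[-\sqrt\Gamma,\sqrt\Gamma]$ and pad with zeros. Each frame satisfies the constraint because its transmission code does. The rest of the proof is unchanged. ∎

### C. Proof of Theorem 5

#### 1) The upper bound

We use the product Ramsey theorem [21, Sec. 5.1] in the following form. Fix $s$, nonnegative integers $n_1,\dots,n_K$, and a finite set of labels. Let $A_1,\dots,A_K$ be sufficiently large finite sets, and label every tuple $(S_1,\dots,S_K)$ with $S_k\subset A_k$ and $|S_k|=n_k$. Then there are $s$-element sets $A_k'\subset A_k$ such that all these tuples with $S_k\subset A_k'$ have the same label.

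**Lemma 11.** *Let $\mathcal P$ be rich with $K$ intervals, let $\chi$ be a Borel function on $\mathbb R^n$ with finite range, and let $\varepsilon>0$. There are a $P\in\mathcal P$ and a set $S$ of at most $(n+1)^{K-1}n!$ values such that*
$$\Pr[\chi(Z_1,\dots,Z_n)\in S]\ge1-\varepsilon$$
*when the $Z_t$ are i.i.d. with distribution $P$.*

*Proof.* Call $z\in\mathbb R^n$ *regular* if $\chi$ equals $\chi(z)$ on a fraction of the cube $z+[-\rho,\rho]^n$ that tends to 1 as $\rho\to0$. By the Lebesgue density theorem, almost every point is regular.

Consequently there are arbitrarily large finite sets $A_k\subset I_k$ such that every $n$-tuple of distinct points of $A=\bigcup_kA_k$ is regular. Indeed, points drawn independently from densities on the intervals $I_k$ have this property almost surely.

Label each subset $\{a_1<\dots<a_n\}$ of $A$ by the list
$$\bigl(\chi(a_{\pi(1)},\dots,a_{\pi(n)})\bigr)_\pi,$$
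where $\pi$ runs over all permutations. The number of possible labels is bounded independently of $A$. The *type* of the subset is the vector $(n_1,\dots,n_K)$ counting its points in each interval. There are at most $(n+1)^{K-1}$ types.

Fix $s\ge\max(n,n^2/\varepsilon)$. Take the $A_k$ large enough, and apply the product Ramsey theorem successively for each type. This gives $s$-element sets $A_k'\subset A_k$ such that the label of an $n$-subset of $A'=\bigcup_kA_k'$ depends only on its type. Let $S$ be the set of values of $\chi$ on $n$-tuples of distinct points of $A'$. Then $|S|\le(n+1)^{K-1}n!$.

Define $P$ by choosing $k$ with probability $p_k$, choosing a center uniformly from $A_k'$, and adding an independent uniform variable on $[-\rho,\rho]$. For small $\rho$, richness gives $P\in\mathcal P$.

Among $n$ independent samples, two centers coincide with probability at most $\binom n2/s\le\varepsilon/2$. There are finitely many tuples of distinct centers, and each is regular. So for small $\rho$, conditionally on any such tuple, $\chi(Z_1,\dots,Z_n)\in S$ with probability at least $1-\varepsilon/2$. ∎

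Now take an $(n,N,\lambda,\lambda)$ code over $q$ letters. By passing to subcodes, it suffices to consider finite $N$. Let $x_i(z)\in\mathcal X^n$ be the input sequence that identity $i$ produces when the noise is $z$. Apply Lemma 11 to
$$\chi(z)=(x_1(z),\dots,x_N(z))$$
with $\varepsilon<1-2\lambda$.

Suppose that $N>q^{n|S|}$. Then there are $i\ne j$ whose components agree in every element of $S$. Under the distribution $P$ of the lemma, these identities produce the same inputs, and hence the same outputs, with probability at least $1-\varepsilon$. Thus
$$1-\lambda\le W_P^n(\mathcal D_j|f_j)\le W_P^n(\mathcal D_j|f_i)+\varepsilon\le\lambda+\varepsilon,$$
a contradiction. For every $n$ we conclude that
$$\log N^*(n,\lambda)\le(n+1)^K\,n!\,\log q.$$

#### 2) Reducing the number of identities

In the lower bound, the factor $n!$ will come from the order of the noise samples. The factor $\log q$ requires a code of bounded length with $q^{\Omega(1)}$ identities over an arbitrary set of $q$ letters. We build it by three reductions.

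**Definition 12.** An alphabet is *$(N,M)$-separating* if it contains letters $x_0,x_1,\dots,x_N$ and there are reals $\omega_1,\dots,\omega_N$ with
$$\|(\omega_i-\omega_j)(x_i-x_0)\|\ge2/M\qquad\text{for all distinct }i,j\in\{1,\dots,N\}.$$

The property is preserved when $N$ decreases, $M$ increases, or letters are added.

**Lemma 13.** *Let $\mathcal X$ be $(N,M)$-separating and let $r\ge1$. If there is an $(\ell,M^{2r},\lambda_1,\lambda_2)$ identification feedback code for $(\mathcal P,\mathcal X)$, then there is an $(\ell+2r,N,\lambda_1,\lambda_2+4^{-r})$ code.*

*Proof.* Put $k_i(y)=\lfloor M\{\omega_iy\}\rfloor$. If $k_i(y)=k_j(y)$, then $\|(\omega_i-\omega_j)y\|<1/M$. For $i\ne j$, the sets
$$G_0=\{z:k_i(z+x_0)=k_j(z+x_0)\},\qquad G_1=\{z:k_i(z+x_i)=k_j(z+x_i)\}$$
are therefore disjoint.

Identity $i$ sends $x_0$ exactly $r$ times and then $x_i$ exactly $r$ times. Each terminal applies its own coloring function to the $2r$ outputs and uses the resulting vector as its identity in the given code.

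If $i=j$, the vectors agree. If $i\ne j$, they agree with probability $P(G_0)^rP(G_1)^r\le4^{-r}$. The remaining noise is independent of both vectors, so the error bounds follow. ∎

**Lemma 14.** *There is an absolute constant $q_0$ such that every set of $q\ge q_0$ reals is*

1. *$(\lfloor\frac14\log q\rfloor,\,8)$-separating, and*
2. *$(\lceil q^{1/7}\rceil,\,\lceil2(\log q)^4\rceil)$-separating.*

*Proof of 1).* Put $N=\lfloor\frac14\log q\rfloor$, and let $\mathcal X_1$ be the given set. Split the convex hull of $\mathcal X_l$ into 16 equal intervals, and let $\mathcal X_{l+1}$ consist of the points of $\mathcal X_l$ in a most populated one. Then $\mathcal X_N$ has at least two points, and the diameters satisfy $D_{l+1}\le D_l/16$.

Choose $x_0\in\mathcal X_N$, and let $x_l$ be a point of $\mathcal X_l$ farthest from $x_0$. The differences $\delta_l=x_l-x_0$ satisfy $D_l/2\le|\delta_l|\le D_l$, so $|\delta_{l+1}|\le|\delta_l|/8$. Lemma 9 gives reals $\omega_j$ with
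$$\bigl\|\omega_j\delta_i-\tfrac12\mathbf 1[i=j]\bigr\|\le\tfrac18\qquad\text{for all }i,j.$$
Hence $\|(\omega_i-\omega_j)\delta_i\|\ge\frac14$ for $i\ne j$.

*Proof of 2).* Let $d$ be the largest integer with $d^{6d}\le q$. We may assume $d\ge1024$. Keep $q'=d^{6d}$ letters.

*Mapping to a torus.* For $\alpha\in\mathbb R^d$, define the homomorphism $\Phi(x)=x\alpha\bmod\mathbb Z^d$. Call two letters $x\ne x'$ *close* if every coordinate of $(x-x')\alpha$ is within $d^{-6}/4$ of an integer.

Let $\alpha$ be uniform on $[0,\tau]^d$. As $\tau\to\infty$, the probability that a given pair is close tends to $(d^{-6}/2)^d=2^{-d}/q'$. So some $\alpha$ has at most $q'/2$ close pairs. Fix this $\alpha$ and delete one letter from each close pair.

Partition $[0,1)^d$ into $d^{5d}$ cubes of side $d^{-5}$. One cube contains the images of at least $d^d/2$ remaining letters. Call one of these letters $x_0$. For each other such letter $x_i$, let $v_i\in[-d^{-5},d^{-5}]^d$ represent $\Phi(x_i-x_0)$. Then
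$$|v_i|^2\le d^{-9},\qquad|v_i-v_j|^2\ge d^{-12}/16\quad(i\ne j).$$

*Passing to a sphere.* Split $[0,d^{-9}]$ into $32d^3$ intervals of length $d^{-12}/32$. One of them contains $|v_i|^2$ for at least
$$\frac{d^d/2-1}{32d^3}\ge d^{d-4}$$
indices. Keep only these. For $i\neq j$, the identity
$$2\langle v_i-v_j,v_i\rangle=|v_i-v_j|^2+|v_i|^2-|v_j|^2$$
and the Cauchy–Schwarz inequality give
$$d^{-12}/64\le\langle v_i-v_j,v_i\rangle\le2d^{-9}.\tag{3}$$

*Choosing the frequencies.* Round the coordinates of $(d^9/8)v_i$ to the nearest integers to obtain $u_i\in\mathbb Z^d$. Then $\langle u_i-u_j,v_i\rangle$ differs from $(d^9/8)\langle v_i-v_j,v_i\rangle$ by at most $d\cdot d^{-5}=d^{-4}$. By (3) and $d\ge1024$,
$$d^{-4}\le\frac{d^{-3}}{512}-d^{-4}\le\langle u_i-u_j,v_i\rangle\le\frac14+d^{-4}\le\frac12.$$
Put $\omega_i=\langle u_i,\alpha\rangle$. Since $u_i-u_j$ is an integer vector,
$$(\omega_i-\omega_j)(x_i-x_0)\equiv\langle u_i-u_j,v_i\rangle\pmod1.$$
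So the set is $(d^{d-4},2d^4)$-separating. Finally, $d\le\log q$, and $q<(d+1)^{6(d+1)}$ implies $d^{d-4}\ge q^{1/7}$ for large $q$. ∎

#### 3) Code construction and error analysis

We first construct an inner $(\ell,N_0,\lambda/2,\lambda/2)$ identification feedback code with
$$N_0\ge\max(q^{1/7},2^{4/\lambda}),\tag{4}$$
where $\ell$ depends only on $\mathcal P,\lambda,\Delta$.

Choose $r$ with $3\cdot4^{-r}\le\lambda/4$, and put
$$N_0=\lceil q^{1/7}\rceil,\quad N_1=\lceil2(\log q)^4\rceil^{2r},\quad N_2=\lceil2(7\log N_1)^4\rceil^{2r},\quad N_3=8^{2r}.$$
For fixed $r$, the number $N_1$ is polynomial in $\log q$, and $N_2$ is polynomial in $\log\log q$. So there is an integer $q_1=q_1(\lambda)$ such that, for all $q\ge q_1$,
$$q^{1/7}\ge2^{4/\lambda},\qquad q_0\le N_1^7\le q,\qquad N_2\le\lfloor\tfrac14\log q\rfloor.$$

Let $q\ge q_1$. Lemma 8 supplies a code with $N_3$ identities and both errors at most $\lambda/4$. We apply Lemma 13 three times.

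- Part 1 of Lemma 14 raises the number of identities from $N_3$ to $N_2$.
- Part 2, applied to any $N_1^7$ letters, raises it from $N_2$ to $N_1$.
- Part 2, applied to all $q$ letters, raises it from $N_1$ to $N_0$.

In total, the length grows by $6r$ and the error of the second kind by at most $\lambda/4$.

If $q<q_1$, put $N_0=q_1$ instead and use Lemma 8 directly. Padding gives a common length $\ell$ for the two cases, and (4) holds in both.

Now let $n>\ell$ and $L=(n-\ell)!$. We assign to each identity a function $k_i$ from the permutations of $n-\ell$ elements to $\{1,\dots,N_0\}$, such that any two of these functions agree in at most $\lambda L/2$ places. A given function agrees in more places than this with at most $2^LN_0^{(1-\lambda/2)L}$ functions. By (4), a greedy choice therefore yields $N$ functions with
$$\log N\ge L\Bigl(\frac\lambda2\log N_0-1\Bigr)\ge\frac\lambda4L\log N_0\ge\frac\lambda{28}\,n^{-\ell}\,n!\,\log q.$$

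The sender starts by sending a fixed letter $n-\ell$ times. Every $P\in\mathcal P$ is continuous, so the relative order $\Pi$ of the outputs is a uniform permutation. It is known to both terminals and independent of the later noise. The terminals then run the inner code with the identities $k_i(\Pi)$ and $k_j(\Pi)$.

The error probability of the first kind is at most $\lambda/2$. The error probability of the second kind is at most
$$\Pr[k_i(\Pi)=k_j(\Pi)]+\lambda/2\le\lambda.$$
This proves the lower bound. ∎

### D. Proof of Theorem 6

#### 1) A pattern for stationary noise

Stationary noise can be periodic, so it is no longer enough that every $w$ occurs equally often. We need a pattern with a flat spectrum.

Let $\mathbb F$ be a field with $\kappa$ elements, identified in any way with the digits $0,\dots,\kappa-1$. For $k\geq1$, $m=\kappa^k$ and $t=\sum_{l=1}^kd_l\kappa^{l-1}\in\{0,\dots,m-1\}$, put
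$$w_t=d_1d_2+d_2d_3+\dots+d_{k-1}d_k\in\mathbb F.$$

**Lemma 15.** *Let $(U_t)_{t\geq0}$ be strictly stationary, and let $h$ be a real measurable function with $\mathbb E\,h(w,U_0)^2\le V$ for all $w\in\mathbb F$. Put $\bar h(u)=\kappa^{-1}\sum_wh(w,u)$. Then*
$$\mathbb E\Bigl(\frac1m\sum_{t=0}^{m-1}\bigl(h(w_t,U_t)-\bar h(U_t)\bigr)\Bigr)^2\le\frac{\kappa^2V}m.$$

*Proof.* Fix a nontrivial additive character $\psi$ of $\mathbb F$ and a real $\theta$. Let $s_k(d)$ be the part of the sum $\sum_{t<\kappa^k}\psi(w_t)e(t\theta)$ in which the leading digit $d_k$ equals $d$. Then
$$s_{k+1}(d)=e(d\kappa^k\theta)\sum_{d'}\psi(dd')\,s_k(d').$$
The matrix $(\psi(dd'))_{d,d'}$ is $\sqrt\kappa$ times a unitary matrix, and $\sum_d|s_1(d)|^2=\kappa$. Hence $\sum_d|s_k(d)|^2=\kappa^k$, and
$$\Bigl|\sum_{t<m}\psi(w_t)e(t\theta)\Bigr|^2\le\kappa m.\tag{5}$$

Expand $h(w,u)-\bar h(u)=\sum_{\psi\ne1}\psi(w)h_\psi(u)$. By Herglotz's theorem, there is a measure $\mu_\psi$ on $[0,1)$, of total mass $\mathbb E|h_\psi(U_0)|^2$, with
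$$\mathbb E\bigl[h_\psi(U_t)\overline{h_\psi(U_{t'})}\bigr]=\int e((t-t')\theta)\,\mu_\psi(d\theta).$$
Integrating (5) against $\mu_\psi$ gives
$$\mathbb E\Bigl|\sum_{t<m}\psi(w_t)h_\psi(U_t)\Bigr|^2\le\kappa m\,\mathbb E|h_\psi(U_0)|^2.$$
By Parseval's identity, $\sum_{\psi\neq1}\mathbb E|h_\psi(U_0)|^2\le V$. The claim follows from the Cauchy–Schwarz inequality over the $\kappa-1$ nontrivial characters. ∎

#### 2) Code construction and error analysis

Apply Lemma 10 with $M=2$, and put $g_i=(-1)^{k_i}$. Since $2|\mathcal W|$ is a power of two, we may identify $\mathcal W\times\{-1,1\}$ with a field of $\kappa=2|\mathcal W|$ elements. Write two distinct letters of $\mathcal X$ as $\bar x\pm A$ with $A>0$.

For $n\ge3\kappa$, let $m$ be the largest power of $\kappa$ with $3m\le n$, so that $m>n/(3\kappa)$. The block consists of $m$ frames of length 3, followed by padding.

Suppose that $w_t$ corresponds to $(w,b)\in\mathcal W\times\{-1,1\}$. In frame $t$, identity $i$ sends $\xi_{i,w}$, observes the outputs $y=(y_1,y_2)$, and sends $\bar x+Ab\,g_i(y)$. Receiver $j$ computes the score
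$$\frac{b\,g_j(y)(y_3-\bar x)}A=g_i(y)g_j(y)+\frac{b\,g_j(y)z_3}A,\tag{6}$$
where $y_3$ and $z_3$ are the last output and noise value of the frame. It accepts if the average score is at least $2/3$.

For fixed $i$ and $j$, the score is a function $h(w_t,U_t)$ of the stationary sequence of frame noises. Lemma 15 applies with $V=2+2\sigma^2/A^2$.

The last term of (6) averages to zero over $b$. So $\bar h\equiv1$ if $i=j$. If $i\ne j$, then (1) shows that the two colors agree for at most $2/3$ of the values $w$, so $\bar h\le1/3$ everywhere.

In both cases, an error requires the average in Lemma 15 to have absolute value at least $1/3$. By Chebyshev's inequality, this has probability at most $9\kappa^2V/m\le27\kappa^3V/n$.

#### 3) Converse

Take an infinite code, and cover $\mathcal X$ by finitely many intervals of radius $\sigma$. We choose $y_1,\dots,y_n$ successively, retaining infinitely many identities at each step. At step $t$, one of the intervals contains $f_i^t(y_1,\dots,y_{t-1})$ for infinitely many of the retained $i$. Let $y_t$ be its center, and retain only these identities.

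For each identity that remains at the end, some noise vector in $[-\sigma,\sigma]^n$ produces the output $y=(y_1,\dots,y_n)$. Extend this vector periodically and shift it by a uniform element of $\{0,\dots,n-1\}$. The resulting process belongs to $\mathcal S_\sigma$, and under it this identity produces $y$ with probability at least $1/n$.

Take two remaining identities $i\ne j$. If $y\notin\mathcal D_j$, the process constructed for $j$ shows that $\lambda_1\ge1/n$. If $y\in\mathcal D_j$, the process constructed for $i$ shows that $\lambda_2\ge1/n$. ∎

*Remark 16.* Stationarity cannot simply be dropped. If every deterministic noise sequence in $[-\sigma,\sigma]^n$ is allowed, the same output $y$ shows that every infinite code has an error probability equal to 1.

### E. Proof of Corollary 7

If $\mathcal X$ is infinite, parts 1 and 3 of Theorem 4 give codes of every size for all sufficiently large $n$. If $\mathcal X$ is finite, Theorem 5 gives
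$$\log\log N^*(n,\lambda)=(1+o(1))\,n\log n$$
for every $\lambda\in(0,\frac12)$. On the other hand,
$$\log\log\varphi(nR)=nR\log(1+nR)=(R+o(1))\,n\log n.$$
So every $R<1$ is achievable and no $R>1$ is. ∎

## IV. Conclusions

Infinite identification capacity with noiseless feedback requires neither knowledge of the noise distribution nor unbounded common randomness. For localized families of white noise, any infinite bounded alphabet suffices, and the optimal exponent of the second kind is the compound transmission feedback capacity. With $q$ letters and a localized, rich family of continuous distributions, the logarithm of the code size is $n!\log q$ up to factors polynomial in $n$. The factor $n!$ arises because, for the worst distribution in such a family, the encoders see little more than the order of the noise samples.

We have not determined the polynomial factor in Theorem 5, the constant in Theorem 6, or the full trade-off between the two error exponents. All results assume that the outputs are observed and fed back exactly, and it would be interesting to know how the scale $2^{n!}$ changes when they are quantized.
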